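\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\bh}{\boldsymbol{h}}

\title{Primer-Selective Repair in DNA-based Distributed Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DNA-based distributed storage system, as defined by Levy, Con, Yaakobi and Kiah, has $M$ containers of $n$ strands each, with $r$ containers' worth of redundancy. A failed container is rebuilt from random reads of the others. We ask how much faster this can be done if PCR primers restrict sequencing to parts of the surviving containers that depend on which container failed. We assume noiseless reads, perfect primer selection and $2\le r<M$. We let $n\to\infty$ first, with the number of primers fixed.

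For MDS array codes, we determine the optimal expected recovery time of one prescribed container up to $o(n)$, for all $M$ and $r$. We then construct MDS array codes in which every container comes within a factor of this optimum that tends to $1$ as $M\to\infty$, uniformly in $r$. For fixed $r$ and $M\to\infty$, the optimal time for MDS array codes is
\[
\frac nr\bigl(\ln M+\ln\ln M+1-\ln r+o(1)\bigr).
\]
In the same regime we locate the number of primers at which the gain appears, with or without the MDS property. The optimum is $(1+o(1))\,n\ln M$ with $o(\ln M)$ primers per container, and $(1/r+o(1))\,n\ln M$ with $\omega(\ln M)$ primers. All lower bounds allow nonlinear codes and adaptive selection.
\end{abstract}

\tableofcontents

\section{Introduction}
Synthetic DNA is a dense and durable archival medium, but it is read in an unusual way. A sequencer draws molecules from a tube at random, so some strands are seen many times before others are seen once. The number of reads needed for decoding is therefore a coupon collector's problem, and it depends on the code \cite{BSGY}.

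Levy, Con, Yaakobi and Kiah \cite{LCYK} brought this viewpoint to distributed storage. They encode data across $M$ containers of $n$ strands each. When a container fails, the others are sequenced in parallel until its content is determined. They show that a scalar MDS code with redundancy $r$ has expected recovery time $\frac nr\ln n+O(n)$. They also give an example in which a regenerating code improves the $O(n)$ term.

In classical storage, regenerating codes achieve much more. A failed node of a suitable MDS array code can be rebuilt from a $1/r$ fraction of each surviving node. This meets the cut-set bound \cite{DGWWR}, and in \emph{optimal-access} codes the survivors need not compute anything \cite{TWB13,YB}. The one thing they must do is read a part of their content that depends on which node failed.

A DNA container can do this in a coarse form. Strands are synthesized with primer sites, and the polymerase chain reaction (PCR) amplifies only the strands that match the chosen primers \cite{Yazdi,Organick}. One can thus choose which part of a container to sequence, although reads within that part remain random. Large primer libraries are hard to design \cite{Winston}, so there are far fewer primers than strands. This leads to our question.
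\begin{quote}
\emph{Can primers bring the factor-$r$ gain of regenerating codes to DNA-based storage, and how many primers does it take?}
\end{quote}

The obvious approach fails. Suppose that primers select exactly the $n/r$ strands that an optimal-access code asks of each survivor. By the cut-set bound, every one of these strands is needed. Collecting them takes time $(1+o(1))\frac nr\ln n$, which is the leading term of the scalar code without primers. A good code must instead divide its redundancy between two tasks: making the selected part small, and tolerating selected strands that are never read. We find a division that is asymptotically optimal for large $M$. For fixed $r$ it yields the full factor $r$, and the gain appears when the number of primers is of order $\ln M$.

The closest work after \cite{LCYK} is that of Kong, Elishco, Wang and Duman \cite{KEWD}, who study recovery of the whole message from several uniformly sampled containers. Cao and Kiah \cite{CK} optimize the sampling probabilities of a single pool for retrieving individual information symbols. We are not aware of earlier work on container repair in which the sampling depends on the failure. The ideas that we borrow from classical storage codes are credited in Section~\ref{sec:results}.

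\subsection{Distributed DNA Storage with Primers}
Let $2\le r<M$ be integers and put $m\triangleq M-1$. We write $[n]\triangleq\{1,\dots,n\}$ and $y_+\triangleq\max\{y,0\}$. The set of \emph{positions} is $V\triangleq[n]\times[M]$, and the $j$-th \emph{container} is $C_j\triangleq[n]\times\{j\}$. For a matrix $S$ and $Y\subseteq V$, the entries of $S$ in $Y$ are denoted by $S_Y$. The first definition follows \cite{LCYK}.

\begin{definition}[DNA-DSS]
A \emph{DNA-based distributed storage system} with redundancy $r$ over a finite alphabet $\Sigma$, $|\Sigma|\ge2$, is an injective encoder $\Sigma^{n(M-r)}\to\Sigma^{n\times M}$ for which each column of an encoded matrix is determined by the other columns. It is \emph{MDS} if any $M-r$ columns determine the matrix. A set $Y\subseteq V\setminus C_j$ \emph{recovers} container $j$ if any two encoded matrices that agree on $Y$ also agree on $C_j$.
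\end{definition}

\begin{definition}[Scheme with $P$ primers]
A \emph{scheme with $P$ primers} consists of a DNA-DSS, a partition of each container into at most $P$ nonempty \emph{classes}, and a \emph{selection rule} for each $j\in[M]$. When container $j$ has failed, its rule chooses one class in each surviving container at every time step. The choice may be random and may depend on all earlier reads. A uniformly random position of each chosen class is then read, with replacement. The \emph{recovery time} $T_j$ is the first step at which the positions read so far recover container $j$.
\end{definition}

The data are uniformly distributed; this matters for $T_j$ only if the rule looks at the values read. The model of \cite{LCYK} is the case $P=1$. A rule can sample uniformly from a union of classes by choosing each class with probability proportional to its size. Our constructions use only such rules, with a union that is fixed throughout the repair. We call these rules \emph{static}.

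\begin{remark}
As in \cite{LCYK}, reads are noiseless and reveal their position. We also assume that selection is perfect, and we do not count the nucleotides spent on primer sites.
\end{remark}

\begin{definition}[Optimal recovery time]
Let
\[
\tau_P(M,r)\triangleq\liminf_{n\to\infty}\ \inf\ \frac1n\max_{j\in[M]}\E[T_j],
\]
where the infimum is over all MDS schemes with $P$ primers, over all alphabets. Let $\tau(M,r)\triangleq\inf_P\tau_P(M,r)$. Define $\tilde\tau_P(M,r)$ in the same way as $\tau_P(M,r)$, without requiring the MDS property.
\end{definition}

\section{Our Results}\label{sec:results}
The notation $o(1)$ refers to $n\to\infty$ with $M$ and $r$ fixed. We write $o_M(1)$ for a term that does not depend on $n$ and tends to $0$ as $M\to\infty$.

\subsection{The Case of One Prescribed Container}
Define
\[
\varphi(t)\triangleq\E\bigl[(r-\Bin(M-1,e^{-t}))_+\bigr],
\qquad
\theta^-\triangleq\min\Bigl\{\frac{t}{\varphi(t)}\;:\;\varphi(t)\ge1\Bigr\}.
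\]
The function $\varphi$ increases from $0$ to $r$. It is the expected number of parity checks left over in one row of a scalar MDS code after eliminating the unread strands of the survivors, when each strand has been read $t$ times on average.

\begin{theorem}\label{thm:one}
Fix $2\le r<M$ and $j\in[M]$.
\begin{enumerate}
\item Every sequence of MDS schemes with $o(n)$ primers satisfies $\E[T_j]\ge(\theta^--o(1))n$.
\item For every prime power $q\ge2^M$, there are linear MDS schemes over $\F_q$ with two primers and static rules such that $\E[T_j]\le(\theta^-+o(1))n$ for this $j$.
\item For schemes with a single primer, both statements hold with $\varphi^{-1}(1)$ in place of $\theta^-$.
\end{enumerate}
\end{theorem}

Some restriction on the number of primers is necessary. With one primer per strand the reads are no longer random, and optimal-access codes achieve time $n/r$.

\subsection{The Case of All Containers}
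The code in Theorem~\ref{thm:one} is built around container $j$. Our main construction serves all containers at once. Let
\[
\theta^+\triangleq\min_{1\le s<r}\ \frac1s\ln\frac{M-1}{r-s},
\]
where $s$ is real.

\begin{theorem}\label{thm:all}
Fix $2\le r<M$ and a prime power $q$. There are linear MDS schemes over $\F_q$ with $2^M$ primers and static rules such that $\E[T_j]\le(\theta^++o(1))n$ for every $j\in[M]$.
\end{theorem}

Each survivor sequences a $1/s$ fraction of its rows. Of the $r$ parity checks per selected row, $s$ are spent on the failed container and $r-s$ on unread strands. Over a field with at least $Mn$ elements the checks can be taken to be explicit Reed--Solomon checks. We index groups of rows by the vertices of a cube, as is done for rows in \cite{TWB13,YB}. The groups are coupled in a triangular way, as in piggybacking \cite{RSR}. Giving the groups unequal sizes lets $s$ take any real value, and checks that span a whole group remove the factor $\ln n$.

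Theorems~\ref{thm:one} and~\ref{thm:all} give $\theta^-\le\tau(M,r)\le\theta^+$. The two bounds meet as $M$ grows.

\begin{theorem}\label{thm:asym}
Let $x\ge1$ be the solution of $x-\ln x=1+\ln\frac{M-1}{r}$. Then, uniformly in $2\le r<M$,
\[
\tau(M,r)=(1+o_M(1))\,\frac xr .
\]
For fixed $r\ge2$,
\[
\tau(M,r)=\frac1r\bigl(\ln M+\ln\ln M+1-\ln r\bigr)+o_M(1).
\]
Both estimates also hold for $\theta^-$ and for $\theta^+$.
\end{theorem}

Thus $x$ is the asymptotic factor by which random sequencing exceeds the cut-set bound $n/r$.

\begin{example}
The table lists values rounded to three decimals. Its first line is the time, divided by $n$, in which a single Reed--Solomon code of length $Mn$ recovers any container without selection (see Section~\ref{sec:primers}).
\[
\begin{array}{l|cccc}
(M,r)&(4,2)&(9,3)&(14,4)&(100,10)\\ \hline
\ln\frac{M-1}{r-1}\ \text{(one primer, achievable)}&1.099&1.386&1.466&2.398\\
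\varphi^{-1}(1)\ \text{(one primer, MDS lower bound)}&1.058&1.291&1.354&2.251\\ \hline
\theta^+\ \text{(with selection, achievable)}&1.094&1.039&0.851&0.488\\
\theta^-\ \text{(with selection, MDS lower bound)}&1.058&1.033&0.849&0.488
\end{array}
\]
\end{example}

\begin{remark}
At a fixed rate $1-r/M\in(0,1)$ the gain is unbounded. There $x$ stays bounded, so the total number of reads per lost strand, $(M-1)\tau(M,r)$, stays bounded as $M\to\infty$. With one primer it grows linearly in $M$ for every MDS scheme. Indeed, for a fixed $t<\ln(M/r)$, the Chernoff bound gives $\varphi(t)\le re^{-\Omega(M)}<1$ for large $M$.
\end{remark}

\subsection{The Number of Primers}
Theorem~\ref{thm:all} uses exponentially many primers in $M$. For fixed $r$, far fewer suffice for the leading term, and dropping the MDS property does not improve that term.

\begin{theorem}\label{thm:primers}
Fix $r\ge2$, and let $P=P(M)\ge1$. Each of $\tau_P(M,r)$ and $\tilde\tau_P(M,r)$ equals
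\[
\begin{cases}
(1+o_M(1))\ln M&\text{if }P/\ln M\to0,\\[2pt]
\bigl(\frac1r+o_M(1)\bigr)\ln M&\text{if }P/\ln M\to\infty .
\end{cases}
\]
\end{theorem}

The reduction in the number of primers adapts the use of an outer code of large distance in the $\epsilon$-MSR codes of Rawat, Tamo, Guruswami and Efremenko \cite{RTGE}. For the lower bounds, we extract approximate deterministic access sets from the random process and count their intersections. Intersections of access sets were used in \cite{TWB14} to bound the sub-packetization of optimal-access codes.

We do not determine $\tau(M,r)$ exactly for general fixed $M$, nor the optimum when $P$ is a constant multiple of $\ln M$. The lower-order terms in Theorem~\ref{thm:asym} are shown to be optimal only among MDS schemes.

\section{Preliminaries}
We use two classical inequalities.

\begin{lemma}[McDiarmid \cite{McD}]\label{lem:mcd}
Let $F$ be a function of $d$ independent random variables, and suppose that changing one variable changes $F$ by at most $1$. For $u\ge0$, each of $\Pr[F\ge\E F+u]$ and $\Pr[F\le\E F-u]$ is at most $e^{-2u^2/d}$.
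\end{lemma}

\begin{lemma}[Hoeffding \cite{Hoe}]\label{lem:hoe}
Let $B$ be a sum of $m$ independent indicators with $\E B=mp$. Then $\E f(B)\le\E f(\Bin(m,p))$ for every convex $f$.
\end{lemma}

Under a static rule, consecutive intervals of $d$ steps are independent attempts at recovery. Hence
\begin{equation}\label{eq:restart}
\E[T_j]\le d/\Pr[T_j\le d].
\end{equation}
For the upper bounds it is therefore enough to recover with probability $1-o(1)$.

For a set function $f$, write $f(A\mid Z)\triangleq f(A\cup Z)-f(Z)$. The function is \emph{submodular} if $f(\{v\}\mid Z)$ is nonincreasing in $Z$ over sets $Z\not\ni v$. The next lemma is a standard property of the Lov\'asz extension \cite{Lov}.

\begin{lemma}\label{lem:lov}
Let $f$ be submodular on a finite set, let $A$ be a random subset, and put $A^u\triangleq\{v:\Pr[v\in A]>u\}$. Then $\E f(A)\ge\int_0^1f(A^u)\,du$. In particular, if $f$ is also monotone, $f(\emptyset)=0$, and $\Pr[v\in A]\ge p$ for all $v$ in a set $L$, then $\E f(A)\ge p\,f(L)$.
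\end{lemma}
\begin{proof}
Order the elements $v_1,v_2,\dots$ by nonincreasing probability. By submodularity,
\[
f(A)\ge f(\emptyset)+\sum_{i:\,v_i\in A}f(\{v_i\}\mid\{v_1,\dots,v_{i-1}\}),
\]
with equality for initial segments. For $u$ uniform in $[0,1]$, the set $A^u$ is an initial segment with the same marginals as $A$. Taking expectations proves the first statement. The second follows since $L\subseteq A^u$ for $u<p$.
\end{proof}

Let $S$ be the encoding of uniformly random data, and let $H$ denote entropy in base $|\Sigma|$. For $Z\subseteq V$ define
\[
\rho(Z)\triangleq|Z|-H(S_Z\mid S_{V\setminus Z})=|Z|+H(S_{V\setminus Z})-n(M-r).
\]
For a linear code, this is the rank of the columns of a parity-check matrix indexed by $Z$.

\begin{lemma}\label{lem:rho}
The function $\rho$ is monotone and submodular, with $\rho(\emptyset)=0$ and $\rho(V)=rn$. Adding one position increases it by at most $1$. Moreover:
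\begin{enumerate}
\item If $Z\subseteq V\setminus C_j$ and $V\setminus(C_j\cup Z)$ recovers container $j$, then $\rho(C_j\mid Z)=n$.
\item If the DNA-DSS is MDS and $Z$ meets at most $r$ containers, then $\rho(Z)=|Z|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v\notin Z$ we have $\rho(\{v\}\mid Z)=1-H(S_v\mid S_{V\setminus(Z\cup\{v\})})$. This lies in $[0,1]$ and is nonincreasing in $Z$. In the first item, $\rho(C_j\mid Z)=n-H(S_{C_j}\mid S_{V\setminus(C_j\cup Z)})=n$. In the second, $H(S_Z\mid S_{V\setminus Z})=0$.
\end{proof}

All our lower bounds start from the following lemma. It replaces an adaptive rule by independent random sets of unread positions. It does not require the MDS property.

\begin{lemma}\label{lem:reduce}
Fix $M,r,j$ and $0<\alpha<\alpha'$. Consider schemes with $P=o(n)$ primers, given for infinitely many $n$, such that $\E[T_j]\le\alpha n$. For all large such $n$, there are independent random sets $Z_i\subseteq C_i$, $i\ne j$, with union $Z$, and numbers $t_v\ge0$, $v\notin C_j$, constant on each class, such that
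\[
\Pr[v\in Z]=e^{-t_v},\qquad
\sum_{v\in C_i}t_v\le\alpha'n\quad(i\ne j),\qquad
\E\,\rho(C_j\mid Z)\ge n-o(n).
\]
\end{lemma}
\begin{proof}
Choose $\alpha<\alpha''<\alpha'$ and let $d=\lceil\alpha''n\rceil$. By Markov's inequality, $\Pr[T_j\le d]\ge1-\alpha/\alpha''>0$.

For each class, generate in advance an infinite list of independent uniform positions from it. Each time the rule chooses the class, return the next entry of its list. An \emph{allocation} $c$ assigns an integer $c(A)\ge0$ to each surviving class $A$, with sum $d$ in each surviving container. Let $Z(c)$ consist of the surviving positions that are not among the first $c(A)$ entries of the list of their class $A$.

If $T_j\le d$, then $\rho(C_j\mid Z(c))=n$ for some allocation $c$, by Lemma~\ref{lem:rho}. There are at most $\binom{d+P}{P}^m=e^{o(n)}$ allocations. Hence for some fixed $c$, the variable $F=\rho(C_j\mid Z(c))\le n$ satisfies $\Pr[F=n]\ge e^{-o(n)}$.

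Adding a position $v$ to a set $W$ lowers $\rho(C_j\mid W)$ by $\rho(\{v\}\mid W)-\rho(\{v\}\mid W\cup C_j)\in[0,1]$. Changing one list entry adds at most one position to $Z(c)$ and removes at most one, so it changes $F$ by at most $1$. Lemma~\ref{lem:mcd} gives $e^{-2(n-\E F)^2/(md)}\ge e^{-o(n)}$, that is, $\E F=n-o(n)$.

Let $g=\sqrt{n/P}$, so that $g\to\infty$. Form $Z$ by adding to $Z(c)$ all surviving classes of size less than $g$. This adds at most $mPg=o(n)$ positions, so $\E\,\rho(C_j\mid Z)=n-o(n)$. The sets $Z_i=Z\cap C_i$ are independent. On the small classes $t_v=0$. On any other class $A$,
\[
t_v=-c(A)\ln(1-1/|A|)\le c(A)/(|A|-1).
\]
Thus $\sum_{v\in C_i}t_v\le dg/(g-1)\le\alpha'n$ for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}
The proof has three steps. Claim~\ref{clm:shape} finds a line that lies above $\varphi$. Claim~\ref{clm:rows} shows that the unread positions of any MDS code have at least the expected rank that they would have in a suitably arranged scalar code. These two claims give the lower bound. Finally, we construct a code that attains it.

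\begin{claim}\label{clm:shape}
The minimum defining $\theta^-$ is attained at a point $t^*\ge\ln\frac M{r+1}$. There is $\beta>0$ such that $\varphi(t)\le1+\beta(t-\theta^-)$ for all $t\ge0$.
\end{claim}
\begin{proof}
Let $B\sim\Bin(m,e^{-t})$ and $p_i=\Pr[B=i]$. For any $f$ we have $\frac{d}{dt}\E f(B)=\E[B(f(B-1)-f(B))]$. Therefore, for $t>0$,
\[
\varphi'(t)=\sum_{i\le r}ip_i>0,\qquad
\varphi''(t)=r(r+1)p_{r+1}-\sum_{i\le r}ip_i .
\]
If $r=m$, then $\varphi$ is concave, and we put $t_0=0$. If $r<m$, each ratio $p_i/p_{r+1}$ with $i\le r$ is a positive multiple of $(e^t-1)^{r+1-i}$. Hence there is $t_0$ such that $\varphi''>0$ on $(0,t_0)$ and $\varphi''<0$ on $(t_0,\infty)$. When $0<t\le\ln\frac M{r+1}$ we have $p_0\le\dots\le p_{r+1}$, and so $\varphi''(t)>0$. In both cases, $t_0\ge\ln\frac M{r+1}$.

The function $\psi(t)=t\varphi'(t)-\varphi(t)$ satisfies $\psi(0)=0$ and $\psi'=t\varphi''$, and it tends to $-r$. So it has a zero $t_1\ge t_0$, is nonnegative before $t_1$, and is negative after $t_1$. Since $(\varphi(t)/t)'=\psi(t)/t^2$, the minimum defining $\theta^-$ is attained at $t^*=\max\{t_1,\varphi^{-1}(1)\}$.

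Consider the tangent to $\varphi$ at $t^*$, whose slope is $\beta=\varphi'(t^*)>0$. It lies above $\varphi$ on $[t_0,\infty)$ by concavity. Its value at $0$ is $-\psi(t^*)\ge0=\varphi(0)$, so it lies above $\varphi$ on $[0,t_0]$ by convexity. It remains to check that it passes through $(\theta^-,1)$. If $t^*=\varphi^{-1}(1)$, then $\theta^-=t^*$. Otherwise $\psi(t^*)=0$, and the tangent is $t\mapsto t\varphi(t^*)/t^*=t/\theta^-$.
\end{proof}

\begin{claim}\label{clm:rows}
In an MDS DNA-DSS, let $Z_i\subseteq C_i$, $i\ne j$, be independent random sets with union $Z$ and $\Pr[v\in Z]=e^{-t_v}$. Let $t_{1,i}\le\dots\le t_{n,i}$ be the numbers $t_v$, $v\in C_i$, in sorted order, and put $\bar t_a=\frac1m\sum_{i\ne j}t_{a,i}$. Then
\[
\E\,\rho(C_j\mid Z)\le\sum_{a=1}^n\varphi(\bar t_a).
\]
\end{claim}
\begin{proof}
Let $u_i$, $i\neq j$, be independent and uniform in $[0,1]$. Let $Z_i'=\{v\in C_i:e^{-t_v}>u_i\}$, and let $Z'$ be the union of these sets. Replace $Z_i$ by $Z_i'$ one container at a time. Conditioning on the other containers and applying Lemma~\ref{lem:lov} at each step gives $\E\rho(Z)\ge\E\rho(Z')$.

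Let $B_a$ be the number of $i$ with $|Z_i'|\ge a$. By Lemma~\ref{lem:rho}, $\rho(Z')$ is at least the sum of the $r$ largest sizes $|Z_i'|$. This sum equals $\sum_a\min\{r,B_a\}$. Since $\rho(C_j\mid Z)\le rn-\rho(Z)$,
\[
\E\,\rho(C_j\mid Z)\le\sum_{a=1}^n\E[(r-B_a)_+].
\]
The variable $B_a$ is a sum of independent indicators with means $e^{-t_{a,i}}$. The average of these means is at least $e^{-\bar t_a}$. The function $y\mapsto(r-y)_+$ is convex and nonincreasing, so Lemma~\ref{lem:hoe} gives $\E[(r-B_a)_+]\le\varphi(\bar t_a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Item 1.} Suppose that $\E[T_j]\le\alpha n$ for infinitely many $n$, and let $\alpha'>\alpha$. Lemma~\ref{lem:reduce} and the two claims give
\[
n-o(n)\le\sum_a\varphi(\bar t_a)\le n+\beta\sum_a(\bar t_a-\theta^-)\le n+\beta(\alpha'-\theta^-)n .
\]
Hence $\alpha'\ge\theta^-$ for every $\alpha'>\alpha$, as required.

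\emph{Item 2.} Choose distinct $\mu_i\in\F_q$ and let $\bh_i=(1,\mu_i,\dots,\mu_i^{r-1})^\top$. Let $G_1,\dots,G_n$ be independent uniform $r\times n$ matrices over $\F_q$. The code consists of all $S$ with
\[
\sum_{i\ne j}S_{a,i}\,\bh_i=G_aS_{C_j}\qquad\text{for every }a\in[n].
\]
Suppose that $B_a$ of the entries $S_{a,i}$, $i\ne j$, are unknown. Eliminating them leaves $(r-B_a)_+$ linear equations in $S_{C_j}$. For a fixed pattern of unknown entries, the coefficient vectors of all these equations are independent and uniform in $\F_q^n$.

We first check the MDS property. Any $r$ erased containers other than $j$ are restored row by row. If $j$ and $r-1$ other containers are erased, we obtain a uniformly random square system for $S_{C_j}$. It is singular with probability less than $1/(q-1)$. Otherwise we solve it and then proceed row by row. Since $\binom m{r-1}/(q-1)\le\frac12$, with probability at least $\frac12$ the $rn$ checks are nonsingular on every set of $r$ containers. In that case the code has dimension $n(M-r)$ and is MDS.

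Let the first $g=\lceil n/\varphi(t^*)\rceil\le n$ rows form one class in each container, and let the remaining rows, if any, form another. Fix $t>t^*$. When $j$ fails, sample the first class for $\lceil tg\rceil$ steps. (For other failures, sample whole containers.) The number of equations obtained is $W=\sum_{a\le g}(r-B_a)_+$. For some $\eta>0$ and large $n$,
\[
\E W=g(\varphi(t)+o(1))\ge(1+2\eta)n .
\]
By Lemma~\ref{lem:mcd}, $W\ge(1+\eta)n$ with probability $1-o(1)$. That many random equations fail to determine $S_{C_j}$ with probability at most $q^{-\eta n}$. By averaging, some choice of $G_1,\dots,G_n$ is MDS and has failure probability $o(1)$. By \eqref{eq:restart}, $\E[T_j]\le(t/\varphi(t^*)+o(1))n$. Letting $t$ decrease to $t^*$ sufficiently slowly with $n$ proves item~2.

\emph{Item 3.} With one primer, the numbers $t_v$ of Lemma~\ref{lem:reduce} are constant on each container, so all are at most $\alpha'$. Claim~\ref{clm:rows} then gives $\varphi(\alpha')\ge1$. For the upper bound, use the construction above with $g=n$ and $t>\varphi^{-1}(1)$.
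\end{proof}

\section{Proof of Theorem~\ref{thm:all}}
We prove a more general statement, which is used again in Section~\ref{sec:primers}. For Theorem~\ref{thm:all} only the identity coloring is needed.

\begin{proposition}\label{prop:code}
Let $\chi_1,\dots,\chi_N:[M]\to[K]$ be colorings such that any two containers have the same color in at most $\lambda N$ of them. Let $s>1$ and $0<\delta<1$. Put $\kappa=1$ if $\lambda=0$, and $\kappa=s$ otherwise. Assume that
\[
s+m\kappa\delta<r .
\]
Then for every prime power $q$ and all large $n$, there is a linear MDS scheme over $\F_q$ with $N2^K$ primers and static rules such that, for all $j\in[M]$,
\[
\E[T_j]\le\Bigl(\frac1s+\lambda\Bigr)n\ln\frac1\delta+o(n).
\]
\end{proposition}

We first describe the code. Partition $[n]$ into sets $R_{\ell,X}$, indexed by $\ell\in[N]$ and $X\subseteq[K]$, with
\[
|R_{\ell,X}|=\frac nN\cdot\frac{(s-1)^{K-|X|}}{s^K}+O(1).
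\]
The classes of container $i$ are the sets $R_{\ell,X}\times\{i\}$. For each color $c$,
\begin{equation}\label{eq:sizes}
|R_{\ell,X}|+|R_{\ell,X\setminus\{c\}}|=s|R_{\ell,X}|+O(1)\quad(c\in X),
\qquad
\sum_{X\ni c}|R_{\ell,X}|=\frac n{Ns}+O(1).
\end{equation}
Define the sets of positions
\[
D_{\ell,X}\triangleq\bigl(R_{\ell,X}\times[M]\bigr)\ \cup\bigcup_{i:\ \chi_\ell(i)\in X}\bigl(R_{\ell,X\setminus\{\chi_\ell(i)\}}\times\{i\}\bigr).
\]
The code consists of all $S$ that satisfy $H_{\ell,X}S_{D_{\ell,X}}=0$ for all $\ell$ and $X$. Here $H_{\ell,X}$ is a matrix with $r|R_{\ell,X}|$ rows, given by the next claim.

\begin{claim}\label{clm:checks}
Let $g=|R_{\ell,X}|$ and let $n$ be large. There is a random matrix $H_{\ell,X}$ over $\F_q$, with $rg$ rows and columns indexed by $D_{\ell,X}$, such that:
\begin{enumerate}
\item For every $I\subseteq[M]$ with $|I|=r$, the columns in $R_{\ell,X}\times I$ are always independent.
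\item For every fixed $U\subseteq D_{\ell,X}$, the columns in $U$ are dependent with probability at most $2^rq^{|U|-rg}$.
\end{enumerate}
\end{claim}
\begin{proof}
If $q\ge Mn$, a Vandermonde matrix has both properties. In general, let $Q=q^g\ge M$. Choose distinct $\mu_i\in\F_Q$ and put $\bh_i=(1,\mu_i,\dots,\mu_i^{r-1})^\top$. Split a vector $y$ indexed by $D_{\ell,X}$ into its parts $y_i$ on $R_{\ell,X}\times\{i\}$ and the remainder $y'$. Define
\[
H_{\ell,X}\,y=\sum_{i\in[M]}\pi_i(y_i)\,\bh_i+\Gamma y'\ \in\ \F_Q^r\cong\F_q^{rg}.
\]
Here the $\pi_i:\F_q^g\to\F_Q$ are uniform $\F_q$-linear isomorphisms and $\Gamma$ is a uniform $\F_q$-linear map, all independent. The first property holds because any $r$ of the $\bh_i$ are independent over $\F_Q$.

Fix $y\ne0$. If $y'\ne0$, then $H_{\ell,X}\,y=0$ with probability $Q^{-r}$. If $y'=0$ and at most $r$ of the $y_i$ are nonzero, the probability is $0$. In the remaining case, condition on all but $r$ of the nonzero values $\pi_i(y_i)$. At most one choice of the other $r$ values gives zero, so the probability is at most $(Q-1)^{-r}\le2^rQ^{-r}$. A union bound over the vectors supported on $U$ proves the second property.
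\end{proof}

\begin{claim}\label{clm:mds}
The code always has dimension $n(M-r)$ and is MDS.
\end{claim}
\begin{proof}
Erase a set $I$ of $r$ containers. For each $\ell$, restore the rows $R_{\ell,X}$ in order of increasing $|X|$. When $X$ is reached, the only unknown positions in $D_{\ell,X}$ are those of $R_{\ell,X}\times I$. They are determined by the first property in Claim~\ref{clm:checks}. Thus the $rn$ checks are nonsingular on the $rn$ erased positions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Suppose that container $j$ fails. Container $i\ne j$ is sampled uniformly from the union of the classes $R_{\ell,X}\times\{i\}$ for which
\[
\chi_\ell(j)\in X\qquad\text{or}\qquad\chi_\ell(i)=\chi_\ell(j).
\]
By \eqref{eq:sizes}, this union has at most $(1/s+\lambda)n+O(1)$ positions. So after $d=(1/s+\lambda)n\ln(1/\delta)+O(1)$ steps, each selected position is unread with probability at most $\delta$. By Lemma~\ref{lem:mcd}, with probability $1-o(1)$ every selected class $A$ has at most $\delta|A|+n^{2/3}$ unread positions. Assume that this event holds.

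Fix $\ell$, let $c=\chi_\ell(j)$, and let $X\ni c$. Let $U_{\ell,X}$ consist of the unread positions of $D_{\ell,X}$ in the rows $R_{\ell,X}\cup R_{\ell,X\setminus\{c\}}$, including those of the failed container. Up to $o(n)$ terms, the contributions to $U_{\ell,X}$ are as follows.
\begin{itemize}
\item Container $j$ contributes $s|R_{\ell,X}|$, by \eqref{eq:sizes}.
\item A survivor whose color is not $c$ has no position of $D_{\ell,X}$ in the rows $R_{\ell,X\setminus\{c\}}$. It contributes at most $\delta|R_{\ell,X}|$.
\item A survivor of color $c$ has both of its relevant classes selected. It contributes at most $\delta s|R_{\ell,X}|$. There is no such survivor if $\lambda=0$.
\end{itemize}
Hence
\[
|U_{\ell,X}|\le(s+m\kappa\delta)|R_{\ell,X}|+o(n)\le r|R_{\ell,X}|-\Omega(n).
\]
The sets $U_{\ell,X}$ depend only on the sampled positions, and their number is bounded. By Claim~\ref{clm:checks}, with probability $1-o(1)$ each of them indexes independent columns of its matrix $H_{\ell,X}$. Assume this too.

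For each $\ell$, we now decode the sets $D_{\ell,X}$ with $X\ni c$ in order of increasing $|X|$. An unread position of $D_{\ell,X}$ outside $U_{\ell,X}$ lies in a row of $R_{\ell,X\setminus\{c'\}}$ for some $c'\in X\setminus\{c\}$. The set $X\setminus\{c'\}$ is smaller than $X$ and still contains $c$, so this position has already been decoded. The checks of $D_{\ell,X}$ therefore determine all of $S_{D_{\ell,X}}$. This includes the entries of container $j$ in the rows $R_{\ell,X}\cup R_{\ell,X\setminus\{c\}}$. As $\ell$ and $X\ni\chi_\ell(j)$ vary, these rows cover $[n]$.

Thus $\sum_j\Pr[T_j>d]$ is $o(1)$ on average over the random code. Fix a code for which this sum is $o(1)$. It is MDS by Claim~\ref{clm:mds}, and \eqref{eq:restart} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Apply Proposition~\ref{prop:code} with $N=1$, $K=M$, the identity coloring and $\lambda=0$. Every $1<s<r$ and $0<\delta<(r-s)/m$ is allowed. The infimum of $\frac1s\ln\frac1\delta$ over these pairs is $\theta^+$. Let the pair approach the infimum sufficiently slowly with $n$.
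\end{proof}

\section{Proof of Theorem~\ref{thm:asym}}
Put $\Lambda=\ln(m/r)$, so that $x-1-\ln x=\Lambda$. Since $\theta^-\le\tau(M,r)\le\theta^+$, it suffices to bound $\theta^+$ from above and $\theta^-$ from below.

\begin{claim}\label{clm:plus}
If $x\ge r/(r-1)$, then $\theta^+=x/r$. In all cases, $\theta^+\le x/(r-1)$.
\end{claim}
\begin{proof}
We have $me^{-(x-1)}=r/x$. So the tangent to the concave function $r-me^{-t}$ at $t=x-1$ is $rt/x$, and
\begin{equation}\label{eq:tangent}
r-me^{-t}\le rt/x\qquad\text{for all }t .
\end{equation}
Substituting $s=r-me^{-t}$ shows that $\theta^+$ is the minimum of $t/s$ subject to $s\ge1$. By \eqref{eq:tangent}, this is at least $x/r$. Equality holds if $t=x-1$ is feasible, that is, if $r(1-1/x)\ge1$. Otherwise $\Lambda<\frac1{r-1}-\ln\frac r{r-1}$, and the choice $s=1$ gives $\theta^+\le\ln\frac m{r-1}<\frac1{r-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
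Take $t^*$ from Claim~\ref{clm:shape}. Let $B\sim\Bin(m,e^{-t^*})$, $\nu=\E B$ and $\Delta=\E[(B-r)_+]$. Since $t^*\ge\ln\frac M{r+1}$, we have $\nu\le r+1$. Also $\varphi(t^*)=r-\nu+\Delta$, so \eqref{eq:tangent} gives
\begin{equation}\label{eq:gap}
\frac1{\theta^-}\le\frac rx+\frac{\Delta}{t^*}.
\end{equation}
Every sequence of pairs $(M,r)$ with $M\to\infty$ has a subsequence of one of the following three kinds. It suffices to treat each kind.

\emph{Case 1: $r$ is fixed.} The equation for $x$ gives $x=\ln M+\ln\ln M+1-\ln r+o_M(1)$. For large $M$, Claim~\ref{clm:plus} gives $\theta^+=x/r$. Hence $\varphi(t^*)=t^*/\theta^-\ge rt^*/x$. Since $t^*\ge\ln M-O(1)$,
\[
1-e^{-\nu}\le\Pr[B\ge1]\le r-\varphi(t^*)\le r\Bigl(1-\frac{t^*}{x}\Bigr)\le O\Bigl(\frac{\ln\ln M}{\ln M}\Bigr).
\]
Thus $\nu=O(\ln\ln M/\ln M)$. Moreover, $\Delta\le\E\binom B2\le\nu^2/2$. By \eqref{eq:gap},
\[
\theta^+-\theta^-\le(\theta^+)^2\,\frac{\Delta}{t^*}=O\Bigl(\frac{(\ln\ln M)^2}{\ln M}\Bigr)=o_M(1).
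\]
This proves both estimates for fixed $r$.

In the other two cases $r\to\infty$, so $\theta^+\le(1+o_M(1))x/r$ by Claim~\ref{clm:plus}.

\emph{Case 2: $r\to\infty$ and $\Lambda\to0$.} Here $x\to1$. For $0\le y\le m$ we have $(r-y)_+\le r(1-y/m)$. Hence $\varphi(t)\le r(1-e^{-t})\le rt$, and $\theta^-\ge1/r$.

\emph{Case 3: $r\to\infty$ and $\Lambda$ is bounded away from $0$.} We have $\Delta\le1+\E|B-\nu|\le1+\sqrt{r+1}$. Also $t^*\ge\Lambda-1/r$, and $x\le2\Lambda+2$ because $\ln x\le x/2$. Hence $x/t^*$ is bounded. By \eqref{eq:gap}, $1/\theta^-\le(1+O(r^{-1/2}))\,r/x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:primers}}\label{sec:primers}
Throughout this section $r$ is fixed. Since $\tilde\tau_P\le\tau_P$, we prove the upper bounds for MDS schemes and the lower bounds for all schemes.

\subsection{Upper Bounds}
With one primer, use a Reed--Solomon code of length $Mn$ with $rn$ checks. It is MDS, and it recovers a failed container once at most $(r-1)n$ surviving positions are unread. For any fixed $t>\ln\frac m{r-1}$, Lemma~\ref{lem:mcd} shows that this happens within $\lceil tn\rceil$ steps with probability $1-o(1)$. By \eqref{eq:restart}, $\tau_P\le\ln\frac m{r-1}\le\ln M$ for every $P$.

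Now suppose that $P/\ln M\to\infty$. Fix $K\ge3$ and $1<s<r$, and choose $N=\lceil6K\ln M\rceil$ independent uniform colorings $[M]\to[K]$. By the Chernoff bound, two given containers agree in more than $2N/K$ colorings with probability at most $e^{-N/(3K)}\le M^{-2}$. So some choice of colorings has $\lambda=2/K$. Apply Proposition~\ref{prop:code} with $\delta=(r-s)/(2sm)$. For large $M$ we have $N2^K\le P$, and hence
\[
\tau_P(M,r)\le\Bigl(\frac1s+\frac2K\Bigr)(\ln M+O(1)).
\]
Since $s$ can be arbitrarily close to $r$ and $K$ arbitrarily large, $\tau_P\le(1/r+o_M(1))\ln M$.

\subsection{Lower Bounds}
Fix $\sigma,\epsilon\in(0,1)$, and suppose that
\begin{equation}\label{eq:suppose}
\tilde\tau_P(M,r)<\sigma(1-\epsilon)\ln M
\end{equation}
for infinitely many $M$. We show that $\sigma\ge1/r$ (Claim~\ref{clm:many}), and that $P/\ln M$ cannot tend to $0$ (Claim~\ref{clm:few}). As $\sigma$ and $\epsilon$ are arbitrary, this gives both lower bounds.

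Take an $M$ that satisfies \eqref{eq:suppose}, and put $\eta=M^{-\epsilon/2}$. Apply Lemma~\ref{lem:reduce} to every container and fix a sufficiently large $n$. We obtain one scheme and, for each $j$, a random set $Z^{(j)}$ and numbers $t^{(j)}_v$ such that
\[
\E\,\rho(C_j\mid Z^{(j)})\ge(1-\eta)n,
\qquad
\sum_{v\in C_i}t_v^{(j)}\le\sigma(1-\epsilon)n\ln M\quad(i\ne j).
\]
For $i\ne j$, let
\[
L_{j,i}\triangleq\{v\in C_i:t_v^{(j)}\le(1-\epsilon)\ln M\}
\]
be the part of container $i$ that is only lightly sequenced when $j$ fails. It is a union of classes, and $|L_{j,i}|\ge(1-\sigma)n$. Call $i$ \emph{exceptional for $j$} if $\E\,\rho(L_{j,i}\mid Z^{(j)})>\eta n$. The next claim shows that lightly sequenced parts are nearly useless in almost every survivor.

\begin{claim}\label{clm:exc}
For each $j$, at most $r\eta M$ containers are exceptional for $j$.
\end{claim}
\begin{proof}
Write $Z=Z^{(j)}$, and let $Z_{<i}$ be the part of $Z$ in the containers before $i$. It is independent of $Z_i$. Each position of $L_{j,i}$ lies in $Z_i$ with probability at least $M^{\epsilon-1}$. By Lemma~\ref{lem:lov} and submodularity,
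\[
rn\ge\sum_{i\ne j}\E\,\rho(Z_i\mid Z_{<i})
\ge M^{\epsilon-1}\sum_{i\ne j}\E\,\rho(L_{j,i}\mid Z_{<i})
\ge M^{\epsilon-1}\sum_{i\ne j}\E\,\rho(L_{j,i}\mid Z).
\]
So at most $rM^{1-\epsilon}/\eta=r\eta M$ terms of the last sum exceed $\eta n$.
\end{proof}

Call a sequence $j_1,\dots,j_h$ of containers \emph{admissible} if its terms are distinct and $j_a$ is not exceptional for $j_b$ whenever $a<b$. With the convention $L_{i,i}=C_i$, define for any sequence
\[
F_a\triangleq C_{j_a}\cap\bigcap_{b>a}L_{j_b,j_a}.
\]

\begin{claim}\label{clm:chain}
Every admissible sequence satisfies $\sum_{a=1}^h|F_a|\le(r+h^2\eta)n$.
\end{claim}
\begin{proof}
Fix $b$, and put $j=j_b$, $Z=Z^{(j)}$ and $F=F_1\cup\dots\cup F_{b-1}$. Since $F_a\subseteq L_{j,j_a}$ for $a<b$, we have $\E\,\rho(F\mid Z)\le(b-1)\eta n$. By submodularity and monotonicity,
\[
\rho(C_j\mid F)\ge\rho(C_j\mid F\cup Z)\ge\rho(C_j\mid Z)-\rho(F\mid Z).
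\]
Taking expectations gives $\rho(C_j\mid F)\ge n-b\eta n$. Removing a position from $C_j$ lowers the left side by at most $1$. Hence
\[
\rho(F_b\mid F_1\cup\dots\cup F_{b-1})\ge|F_b|-b\eta n .
\]
Sum over $b$. The left sides add up to $\rho(F_1\cup\dots\cup F_h)\le rn$.
\end{proof}

\begin{claim}\label{clm:many}
We have $\sigma\ge1/r$.
\end{claim}
\begin{proof}
Fix $h$, and choose $j_1,\dots,j_h$ independently and uniformly from $[M]$. By Claim~\ref{clm:exc}, the sequence fails to be admissible with probability at most $h^2(1/M+r\eta)=o_M(1)$. We always have $\sum_a|F_a|\le hn$. Claim~\ref{clm:chain} therefore gives $\sum_a\E|F_a|\le(r+o_M(1))n$.

For $v\in C_i$, let $p_v$ be the fraction of $j\in[M]$ with $v\in L_{j,i}$. The average of $p_v$ over $V$ is at least $1-\sigma$. By Jensen's inequality,
\[
\E|F_a|=\frac1M\sum_{v\in V}p_v^{\,h-a}\ge n(1-\sigma)^{h-a}.
\]
Letting $M\to\infty$ gives $\sum_{a=0}^{h-1}(1-\sigma)^a\le r$. Letting $h\to\infty$ gives $1/\sigma\le r$.
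\end{proof}

\begin{claim}\label{clm:few}
The ratio $P/\ln M$ does not tend to $0$.
\end{claim}
\begin{proof}
Suppose that it does, so that $2^P=M^{o_M(1)}$. Fix an integer $h>r/(1-\sigma)$. We construct sets $[M]=J_1\supseteq J_2\supseteq\dots\supseteq J_h$ and containers $j_a\in J_a$.

Given $J_a$, Claim~\ref{clm:exc} and averaging provide a container $j_a\in J_a$ that is exceptional for at most $r\eta M$ members of $J_a$. Discard $j_a$ and these members. For each remaining $j$, the set $L_{j,j_a}$ is one of at most $2^P$ unions of classes. Let $J_{a+1}$ consist of the remaining $j$ for which it takes its most common value. Then
\[
|J_{a+1}|\ge2^{-P}\bigl(|J_a|-1-rM^{1-\epsilon/2}\bigr).
\]
By induction, $|J_a|\ge M^{1-o_M(1)}$ for all $a\le h$, so the construction succeeds for large $M$.

The sequence $j_1,\dots,j_h$ is admissible. For each $a$, the sets $L_{j_b,j_a}$ with $b>a$ coincide, so $|F_a|\ge(1-\sigma)n$. Claim~\ref{clm:chain} now gives $h(1-\sigma)\le r+o_M(1)$, contrary to the choice of $h$.
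\end{proof}

This completes the proof of Theorem~\ref{thm:primers}.

\end{document}
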